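# How Fast Does an Optimal Bayesian Controller Learn a Nonlinear Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent with discount factor $0<\delta<1$ controls a smooth nonlinear regression with a bounded, finite-dimensional parameter set. Expected rewards are strongly concave, with uniformly interior maximizers. The error density belongs to a Hölder-type parametric family and behaves like $z^{\alpha-1}$ at distance $z$ from an endpoint of its support. For $1\le\alpha\le2$ we show that, under every prior and every optimal policy, actions converge almost surely to the full-information optimum. The mean squared error at date $t$ is $O((\log t/t)^{(2-\alpha)/(2\alpha)})$ if $\alpha<2$, and $O((\log t)^{-1/2})$ if $\alpha=2$. For each $\alpha$ we give a linear model in which, in the worst case over priors, the first bound is attained up to its logarithmic factor and the second up to a constant. For $\alpha>2$ the worst-case error in that model does not tend to zero.

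## 1. Introduction

A firm that does not know its demand curve can learn about it by moving its price, but it pays for each move in current profit. If the firm discounts the future, it experiments less and less. Two questions follow. Does the price settle where a fully informed firm would put it? If so, how long does this take?

We study these questions in the model of Kiefer and Nyarko (1989a). The agent chooses $x_t$, observes $y_t=g(x_t,\beta)+\varepsilon_t$, and maximizes expected discounted utility. Both $\beta$ and a parameter $\xi$ of the error distribution are unknown. Their main theorem says that, with strictly concave rewards, optimal actions converge to the action that is best under the *limit belief*. That belief may be wrong, and the theorem gives no rate.

This paper replaces the limit belief by the true parameter and finds the rate, under additional assumptions. The model must be smooth, with a bounded parameter set, strongly concave rewards and interior optima. The essential assumption is that the errors have an *edge of order $\alpha$*: their support has an endpoint, and at distance $z$ from it the density is of order $z^{\alpha-1}$. For each fixed discount factor in $(0,1)$, we obtain the following bounds on the mean squared distance between the optimal action at date $t$ and the full-information action.

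| Order | Examples | Upper bound, every prior | Lower bound, worst case |
|---|---|---|---|
| $\alpha=1$ | uniform, truncated normal | $(\log t/t)^{1/2}$ | $t^{-1/2}$ |
| $1<\alpha<2$ | gamma with shape $\alpha$ | $(\log t/t)^{(2-\alpha)/(2\alpha)}$ | $t^{-(2-\alpha)/(2\alpha)}$ |
| $\alpha=2$ | triangular | $(\log t)^{-1/2}$ | $(\log t)^{-1/2}$ |
| $\alpha>2$ | gamma with shape $\alpha$ | constant | constant |

The lower bounds hold in one linear model for each $\alpha$, with a prior that depends on $t$.

The rates have a simple interpretation. After $t$ observations the agent can locate the edge to within about $w=t^{-1/\alpha}$. An error density blurred at scale $w$ has Fisher information of order $J(w)=\int_w^1z^{\alpha-3}dz$. A small experiment then pays for itself as long as the squared error in the action exceeds $J(w)^{-1/2}$.

Incomplete learning under optimal policies goes back to Rothschild (1974) and McLennan (1984). Limit beliefs were studied by Easley and Kiefer (1988) and Kiefer and Nyarko (1989b). The closest positive result is that of Aghion, Bolton, Harris and Jullien (1991): without noise, small experiments lead to the optimum of a smooth quasi-concave payoff. We build on their idea of a small experiment. The closest recent work is Kaji, Kandori and Yamamoto (2026a,b). For simple linear regression with normal errors and a normal prior, they prove that optimal policies almost surely fail to learn at almost every regular parameter. The dependence of the marginal value of information on the smoothness of the signal is discussed by Radner and Stiglitz (1984) and Chade and Schlee (2002). The scale $t^{-1/\alpha}$ is classical in nonregular estimation (Ibragimov and Has'minskii (1981)). Rates are known for rules designed to explore, such as those of Keskin and Zeevi (2014). We know of no earlier rate of convergence to the true optimum for the discounted optimal policy itself in this model.

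## 2. The Decision Problem: Errors, Policies and Rewards

The action space $X\subset\mathbb R^k$ is compact and convex. The parameter $\theta=(\beta,\xi)$ lies in a bounded Borel subset $\Theta$ of a Euclidean space and is drawn from an arbitrary prior $\mu_0$. At date $t$ the agent chooses $x_t$ and observes
$$y_t=g(x_t,\beta)+\varepsilon_t .$$
Given $\theta$, the errors are independent, with mean zero and density $f_\xi$. All primitives are jointly Borel. Write $f(y|x,\theta)=f_\xi(y-g(x,\beta))$. Utility is $u(x,y)$, and the expected rewards given a parameter and given a belief are
$$R(x,\theta)=\int u(x,y)f(y|x,\theta)\,dy,\qquad r(x,\mu)=\int R(x,\theta)\,\mu(d\theta).$$

A policy specifies each action as a Borel function of the past. It is optimal if it maximizes $(1-\delta)E\sum_{t\ge1}\delta^{t-1}R(x_t,\theta)$, where $0<\delta<1$. Let $\mathcal F_t$ be generated by the first $t$ observations. Let $E_t$ and $\mu_t$ be the conditional expectation and the posterior given $\mathcal F_t$. Probabilities refer to the joint law of $\theta$ and the data.

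We assume the following for some $K\ge1$ and $\alpha\ge1$.

**(A1) Smoothness.** The function $g$ is $C^2$ in $x$ and $K$-Lipschitz in $\beta$. It is bounded in norm by $K$, as are its first two $x$-derivatives. The function $u$ is $C^1$ with $|\nabla u(x,y)|\le K(1+|y|)$. The errors have variance at most $K$.

**(A2) Concavity.** The function $R$ is $C^2$ in $x$, and the eigenvalues of its Hessian lie in $[-K,-1/K]$. For every $\mu$, the maximizer $x(\mu)$ of $r(\cdot,\mu)$ is at distance at least $1/K$ from the complement of $X$.

**(A3) An edge of order $\alpha$.** There is $e_\xi\in[-K,K]$ such that $f_\xi=0$ on $(e_\xi,\infty)$ and
$$f_\xi(e_\xi-z)\le K\min(z,1)^{\alpha-1}\quad(z>0),\qquad f_\xi(e_\xi-z)\ge z^{\alpha-1}/K\quad(0<z\le1/K).$$

**(A4) Hölder dependence.** For each $\xi$ and $0<\eta\le1$, some Borel function with integral at most $1+K\eta^{1/K}$ dominates all the functions $f_{\xi'}(\cdot+z)$ with $|z|\le\eta$ and $|\xi'-\xi|\le\eta$.

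A lower endpoint serves equally well, on replacing $y$ by $-y$. The distributions in the table, centered and with an unknown scale in a compact subset of $(0,\infty)$, satisfy (A3) and (A4). The monopolist with $u=xy$ and $g=\beta_0+\beta_1x$ satisfies (A1) and (A2) if $\beta_1$ is negative and bounded away from zero, and the full-information prices stay away from the ends of $X$. We do not assume that Bayes' rule is continuous, since for these errors it need not be.

Below, $c$ and $C$ are positive constants that depend only on $K,\alpha,\delta,X$ and $\Theta$. They never depend on the prior, the policy or the date. The symbol $\asymp$ means equality up to such constants.

Let $r^*(\mu)=r(x(\mu),\mu)$. Let $x^*(\theta)$ and $R^*(\theta)$ be the full-information action and reward. By (A2), for all $x$ and $\mu$, including point masses,
$$r^*(\mu)-r(x,\mu)\asymp|x-x(\mu)|^2\asymp|\nabla r(x,\mu)|^2. \tag{2.1}$$
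Differentiating $R(x,\theta)=\int u(x,g(x,\beta)+e)f_\xi(e)\,de$ gives
$$\nabla R(x,\theta)=A(x,\theta)+\lambda(x,\theta)\nabla g(x,\beta), \tag{2.2}$$
where $A$ and $\lambda$ are the means of $\nabla_xu(x,y)$ and $\partial_yu(x,y)$ under $f(\cdot|x,\theta)$. Both are bounded.

Let $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ be the Hellinger distance, and put $H_x(\theta,\theta')=H(f(\cdot|x,\theta),f(\cdot|x,\theta'))$. The upper endpoint of the outcome distribution is $q(x,\theta)=g(x,\beta)+e_\xi$. Marking values at $\theta'$ by primes, we have
$$|A-A'|+|\lambda-\lambda'|+|g-g'|\le CH_x(\theta,\theta'),\qquad |q-q'|^\alpha\le C_0H_x(\theta,\theta')^2. \tag{2.3}$$
The first bound is the Cauchy–Schwarz inequality, applied to $f-f'=(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$. For the second, note that between the two endpoints one density vanishes while the other has mass at least $c|q-q'|^\alpha$.

## 3. Existence of an Optimal Policy and the Cost of Experimentation

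The dynamic programming argument of Blackwell (1965) can be applied to unnormalized posteriors. This avoids any continuity assumption on Bayes' rule.

**Theorem 3.1.** *Under (A1) and (A2), a stationary optimal policy exists. The value function is Borel and satisfies*
$$V(\mu)=\max_{x\in X}\{(1-\delta)r(x,\mu)+\delta E[V(\mu')]\}, \tag{3.1}$$
*where $\mu'$ is the posterior after one observation at $x$. Every optimal policy attains this maximum almost surely at every date.*

**Proof.** For a finite measure $\nu$ on $\Theta$, put $\nu_{x,y}(d\theta)=f(y|x,\theta)\nu(d\theta)$. Let $\mathcal S$ consist of the Borel, positively homogeneous functions $v$ of $\nu$ that are Lipschitz in the total variation norm with constant $\sup|R|$. It is complete under the supremum distance over probability measures. Define
$$\mathcal Tv(\nu)=\max_x\Big\{(1-\delta)\int R(x,\theta)\,d\nu+\delta\int v(\nu_{x,y})\,dy\Big\}.$$

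Translation is continuous in $L^1$, so $\int\|\nu_{x,y}-\nu_{x',y}\|\,dy\to0$ as $x'\to x$. Hence the maximand is continuous in $x$. It is Borel in $\nu$, so it has a Borel maximizer. Since $\int\|\nu_{x,y}-\nu'_{x,y}\|\,dy=\|\nu-\nu'\|$, the operator maps $\mathcal S$ into itself. It is a contraction of modulus $\delta$, and its fixed point satisfies (3.1) by homogeneity.

Iterating (3.1) shows that the payoff of any policy equals $V(\mu_0)$ minus the expected discounted sum of its shortfalls from the maximum. The remaining assertions follow. ∎

Clearly $r^*(\mu)\le V(\mu)\le\int R^*d\mu$. Along an optimal policy define
$$D_t=E[R^*(\theta)-r^*(\mu_t)],\qquad \Delta_t=V(\mu_t)-r(x_{t+1},\mu_t),\qquad \Lambda_t=E_t[R^*(\theta)-R(x_{t+1},\theta)].$$
Then $0\le\Delta_t\le\Lambda_t$. The number $D_t$ is the least expected loss of an $\mathcal F_t$-measurable action, so it is nonincreasing in $t$. The next lemma is a form of the bound on total experimentation due to Rosenberg, Solan and Vieille (2010).

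**Lemma 3.2.** *For every $T$,*
$$\sum_{t\ge T}E\Delta_t\le\frac{\delta D_T}{1-\delta},\qquad E\Lambda_T\le\frac{D_T}{1-\delta}.$$

**Proof.** By (3.1), $(1-\delta)\Delta_t=\delta(E_tV(\mu_{t+1})-V(\mu_t))$. Take expectations and sum, using $EV(\mu_t)\le ER^*$ and $V\ge r^*$. This gives the first bound. The second follows from $E\Lambda_T\le D_T+E\Delta_T$. ∎

## 4. Convergence of Forecasts

Whatever the policy, the distribution of the outcome at the action actually taken can be forecast well. The proof is the standard argument by brackets and mixtures; compare Wong and Shen (1995) and Yang and Barron (1999).

**Theorem 4.1.** *Assume (A1) and (A4). For every policy and $n\ge2$ there are $\mathcal F_t$-measurable $\hat\theta_t\in\Theta$, $0\le t<n$, such that $S=\sum_{t<n}H_{x_{t+1}}(\theta,\hat\theta_t)^2$ satisfies*
$$P(S>C_1\log n)\le1/n,\qquad ES\le C\log n .$$

**Proof.** Let $\eta=(Kn)^{-K}$, and choose an $(\eta/K)$-net $\theta_1,\dots,\theta_N$ in $\Theta$ with $N\le n^C$. Write $\theta_j=(\beta^j,\xi^j)$. By (A1) and (A4) there are probability densities $F_j$ such that, whenever $|\theta-\theta_j|\le\eta/K$,
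$$f(y|x,\theta)\le(1+1/n)F_j(y-g(x,\beta^j))\quad\text{for all }x,y. \tag{4.1}$$
This also holds at $\theta_j$ itself. Since squared Hellinger distance is at most $L^1$ distance, $H_x(\theta,\theta_j)^2\le2/n$ for such $\theta$.

Let $p_t$ be the mixture of the densities $F_j(\cdot-g(x_{t+1},\beta^j))$ with weights proportional to $\prod_{i\le t}F_j(y_i-g(x_i,\beta^j))$. The normalizing constants telescope, so (4.1) gives, almost surely,
$$\prod_{t<n}\frac{p_t(y_{t+1})}{f(y_{t+1}|x_{t+1},\theta)}\ge\frac1{3N}.$$

Let $h_t=H(p_t,f(\cdot|x_{t+1},\theta))$. Given $\theta$ and $\mathcal F_t$, the square root of the factor with index $t$ has mean $1-h_t^2/2\le\exp(-h_t^2/2)$. It follows that $E\exp(\frac12\sum h_t^2)\le\sqrt{3N}$. By Markov's inequality, $\sum h_t^2\le\log(3N)+2\log n$ with probability at least $1-1/n$.

Let $\hat\theta_t$ be the first net point whose density at $x_{t+1}$ is closest to $p_t$ in Hellinger distance. The triangle inequality gives $H_{x_{t+1}}(\theta,\hat\theta_t)\le2h_t+\sqrt{2/n}$. This proves the first bound. The second follows because $S\le2n$. ∎

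Good forecasts do not by themselves reveal the slope of $g$. For that we need optimality.

## 5. Optimization and the Speed of Convergence of Actions and Beliefs

For $t\ge2$ put
$$\rho_t=\Big(\frac{\log t}{t}\Big)^{(2-\alpha)/(2\alpha)}\quad(1\le\alpha<2),\qquad \rho_t=(\log t)^{-1/2}\quad(\alpha=2).$$

**Theorem 5.1.** *Assume (A1)–(A4), with $1\le\alpha\le2$ and $0<\delta<1$. For every prior and every optimal policy, $x_t\to x^*(\theta)$ almost surely, and for all $t\ge2$,*
$$E|x_{t+1}-x^*(\theta)|^2\le C\rho_t,\qquad E[R^*(\theta)-R(x_{t+1},\theta)]\le C\rho_t .$$

In particular, when $\alpha=1$ the total undiscounted expected loss through date $T$ is $O(\sqrt{T\log T})$, however small the positive discount factor.

The proof rests on an inequality that holds at every belief. It bounds the error in an action by the amount the agent could gain from departing from it. For $0<w\le1/2$ let $J(w)=\int_w^1z^{\alpha-3}dz$. For every $\alpha\ge1$,
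$$c\max(1,w^{\alpha-2})\le J(w)\le1/w. \tag{5.1}$$

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, fix a belief $\mu$, an action $x$, a point $\hat\theta\in\Theta$, and $0<w\le1/(4K)$. Put*
$$\Delta=V(\mu)-r(x,\mu),\qquad \Lambda=\int[R^*(\theta)-R(x,\theta)]\,d\mu,\qquad \chi=\int H_x(\theta,\hat\theta)^2d\mu,$$
*and $L(\theta)=q(x,\theta)-q(x,\hat\theta)$. Then*
$$\int_{|L|\le w/2}|x-x^*(\theta)|^2d\mu\le\frac C{\sqrt{J(w)}}\Big(1+\frac\chi{w^\alpha}+\frac{\sqrt{\Delta\Lambda}}w\Big). \tag{5.2}$$

**Proof.** Write $J=J(w)$, and let $h_0$ be a small constant. If $\Delta\ge h_0^2$, then $\sqrt{\Delta\Lambda}/(w\sqrt J)\ge h_0^2$ by (5.1), and (5.2) holds because $X$ is bounded. Otherwise fix $h\in(\sqrt\Delta,h_0)$ and put
$$M=1+\frac\chi{w^\alpha}+\frac{h\sqrt\Lambda+h^2}{w}.$$
We bound the left side of (5.2) by $CM/\sqrt J$. Letting $h\downarrow\sqrt\Delta$ and using $\Delta\le\Lambda$ then gives the result.

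Let $v$ be a coordinate vector or its negative. Define
$$\psi=v\cdot\nabla R(x,\theta),\qquad \bar b=\int v\cdot\nabla g(x,\beta)\,d\mu,\qquad b=v\cdot\nabla g(x,\beta)-\bar b.$$
Let $\psi_0=\psi-\int\psi\,d\mu$ and $\hat\lambda=\lambda(x,\hat\theta)$. By (2.2) and (2.3), $\psi$ differs from a constant plus $\hat\lambda b$ by at most $CH_x(\theta,\hat\theta)$. Together with (2.1), this gives
$$\psi_0=\hat\lambda b+\psi_1,\qquad \int\psi_1^2d\mu\le C\chi,\qquad \int\psi_0^2d\mu\le C\Lambda,\qquad \int\hat\lambda^2b^2d\mu\le C(\Lambda+\chi). \tag{5.3}$$

*Step 1: a small experiment can reveal little about $\psi$.* Since $r^*(\mu)-r(x,\mu)\le\Delta<h^2$, (2.1) gives $|x-x(\mu)|+|\nabla r(x,\mu)|\le Ch$. Thus $x+hv\in X$ if $h_0$ is small.

For $j\in\{0,h\}$, consider the policy that plays $x+jv$ once, observes $y$, and then plays $x(\mu')$ forever. By (2.1) and $Er(x,\mu')=r(x,\mu)$,
$$V(\mu)\ge(1-\delta)r(x+jv,\mu)+\delta Er^*(\mu')\ge r(x,\mu)-Ch^2+cE|\nabla r(x,\mu')|^2.$$
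Hence $E|\nabla r(x,\mu')|^2\le Ch^2$. Now $v\cdot\nabla r(x,\mu')=E[\psi\mid y]$. So every bounded statistic $\varphi(y)$ of this experiment satisfies
$$|\operatorname{Cov}(\psi,\varphi)|\le Ch\,(E\varphi^2)^{1/2}. \tag{5.4}$$

*Step 2: a statistic sensitive to the edge.* In the experiment at $x+jv$ use
$$\varphi_j(y)=\frac1{\max\{w,\ q(x,\hat\theta)+j\bar b-Kj^2-y\}}.$$
Let $Z=e_\xi-\varepsilon\ge0$. Then $\varphi_j=1/\max(w,Z-z_j)$, where by Taylor's formula
$$z_0=L,\qquad z_h=L+hb+h^2b_2,\qquad 0<b_2(\theta)\le2K .$$

The conditional mean of $\varphi_j$ given $\theta$ is $G_\xi(z_j)$, where
$$G_\xi(z)=\int_w^\infty a^{-2}P_\xi(Z<a+z)\,da.$$
This function is Lipschitz, with derivative $\int_w^\infty a^{-2}f_\xi(e_\xi-a-z)\,da$. By (A3),
$$0\le G_\xi'\le K/w\ \text{ everywhere},\qquad G_\xi'\ge cJ\ \text{ on }[-w/2,\,1/(2K)]. \tag{5.5}$$
For the last bound, restrict the integral to $w\le a\le1/(2K)$, where $a/2\le a+z\le1/K$.

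Similarly, by (A3) and (5.1),
$$E[\varphi_j^2\mid\theta]=\int_w^\infty2a^{-3}P_\xi(Z<a+z_j)\,da\le C\Big(J+\frac{|z_j|^\alpha}{w^2}\Big)\le CJ\Big(1+\frac{|z_j|^\alpha}{w^\alpha}\Big).$$
Since $\alpha\le2$, we have $\hat\lambda^2\le C|\hat\lambda|^\alpha$. Jensen's inequality, (2.3) and (5.3) then give
$$\hat\lambda^2\int|z_j|^\alpha d\mu\le C\big[\chi+(h\sqrt{\Lambda+\chi})^\alpha+h^{2\alpha}\big]\le C\big[\chi+(h\sqrt\Lambda+h^2)^\alpha\big].$$
The last step uses $h\sqrt\chi\le h^2+\chi$ and $\chi^\alpha\le2\chi$. Therefore $\hat\lambda^2E\varphi_j^2\le CJM^2$. Apply (5.4) with $j=h$ and with $j=0$, and subtract:
$$\Big|\hat\lambda\int\psi_0\,[G_\xi(z_h)-G_\xi(z_0)]\,d\mu\Big|\le Ch\sqrt J\,M. \tag{5.6}$$

*Step 3: monotonicity prevents cancellation.* Write $G_\xi(z_h)-G_\xi(z_0)=\bar G\,(hb+h^2b_2)$, where $\bar G(\theta)$ is the average of $G'_\xi$ between $z_0$ and $z_h$. By (5.5), $0\le\bar G\le K/w$. Also $\hat\lambda b\,\psi_0\ge(\hat\lambda^2b^2-\psi_1^2)/2$. Divide (5.6) by $h$ and use (5.3) to obtain
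$$\int\bar G\hat\lambda^2b^2d\mu\le C\sqrt J\,M+\frac Cw\big(\chi+h\sqrt\Lambda\big)\le C\sqrt J\,M .$$

If $|L|\le w/2$ and $b\ge0$, then $-w/2\le z_0\le z_h\le1/(2K)$, provided $h_0$ is small. On that set $\bar G\ge cJ$. Replacing $v$ by $-v$ covers the set where $b\le0$. Hence
$$\int_{|L|\le w/2}\hat\lambda^2b^2d\mu\le CM/\sqrt J .$$

Finally, $(\int\psi\,d\mu)^2+\int\psi_1^2d\mu\le C(h^2+\chi)\le CwM\le CM/\sqrt J$. Thus $\int_{|L|\le w/2}\psi^2d\mu\le CM/\sqrt J$. Sum over the coordinates and apply (2.1) to point masses. ∎

The lemma says nothing about parameters for which the edge is badly forecast, and these might account for most of the loss. We handle them by taking a median over dates, a device familiar from Nemirovsky and Yudin (1983).

**Proof of Theorem 5.1.** Apply Theorem 4.1 with $n=2T$, and define $w$ by
$$(w/2)^\alpha=4C_0C_1\log(2T)/T .$$
For $T$ larger than a constant, $w\le1/(4K)$ and $J(w)^{-1/2}\asymp\rho_T$.

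Call a date $t\in[T,2T)$ *good* if $|q(x_{t+1},\theta)-q(x_{t+1},\hat\theta_t)|\le w/2$. Apply Lemma 5.2 to $(\mu_t,x_{t+1},\hat\theta_t)$, take expectations, and average over $T\le t<2T$. The terms $\chi/w^\alpha$ have average expectation at most $ES/(Tw^\alpha)\le C$. By Lemma 3.2 and the Cauchy–Schwarz inequality, the average of $E\sqrt{\Delta_t\Lambda_t}$ is at most $CD_T/\sqrt T$. Therefore
$$\frac1TE\sum_{t\text{ good}}|x_{t+1}-x^*(\theta)|^2\le\frac C{\sqrt{J(w)}}\Big(1+\frac{D_T}{w\sqrt T}\Big)\le C\rho_T+\frac{CD_T}{\sqrt{\log T}}. \tag{5.7}$$
The last step uses $J(w)w^2T\ge cw^\alpha T\ge c\log T$.

Let $\tilde x$ be a coordinatewise median of $x_{T+1},\dots,x_{2T}$. In each coordinate, at least $T/2$ of these actions are at least as far from $x^*(\theta)$ as $\tilde x$ is. On the event $S\le C_1\log(2T)$, (2.3) shows that at most $T/4$ dates are not good. On that event, then,
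$$|\tilde x-x^*(\theta)|^2\le\frac4T\sum_{t\text{ good}}|x_{t+1}-x^*(\theta)|^2 .$$
The complementary event has probability at most $1/(2T)\le C\rho_T$. The projection of $\tilde x$ on $X$ is an $\mathcal F_{2T}$-measurable action that is no farther from $x^*(\theta)$. So (2.1) and (5.7) give
$$D_{2T}\le C\rho_T+\frac{CD_T}{\sqrt{\log T}} .$$

Since $\rho_T\le C\rho_{2T}$, it follows that $D_{2T}/\rho_{2T}\le C+\frac12D_T/\rho_T$ for all $T$ beyond a constant. As $D_0\le C$, the ratio $D_T/\rho_T$ is bounded by a constant along powers of two. By monotonicity of $D_t$, the same holds for all $T\ge2$. Lemma 3.2 now gives $E\Lambda_t\le C\rho_t$. With (2.1), this proves both bounds.

For almost sure convergence, write $\Lambda_t=\Delta_t+(E_tR^*-V(\mu_t))$. The first term is almost surely summable. The second is a nonnegative supermartingale whose mean tends to zero. Hence $\Lambda_t\to0$, and $|x_{t+1}-E_tx^*|^2\le C\Lambda_t\to0$ almost surely. Finally, $x^*$ is the $L^2$ limit of the actions, so $E_tx^*\to x^*$ almost surely by martingale convergence. ∎

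Kiefer and Nyarko (1989a) leave open the conditions under which limit beliefs are concentrated on the truth. For the coefficients of a linear regression, Theorem 5.1 supplies a sufficient condition, with a rate.

**Corollary 5.3.** *In the setting of Theorem 5.1, suppose that $g(x,\beta)=\beta_0+\beta_1\cdot x$ and that $|\lambda(x,\theta)|\ge1/K$ everywhere. Then $E|\beta-E_t\beta|^2\le C\rho_t$, and the posterior of $\beta$ converges almost surely to the point mass at its true value.*

**Proof.** By Theorem 4.1 with $n=2T$, some nonrandom $t\in[T,2T)$ has $EH_{x_{t+1}}(\theta,\hat\theta_t)^2\le C\log(2T)/T$. With $x=x_{t+1}$, define
$$\tilde\beta_1=-A(x,\hat\theta_t)/\lambda(x,\hat\theta_t),\qquad \tilde\beta_0=g(x,\hat\beta_t)-\tilde\beta_1\cdot x,$$
where $\hat\beta_t$ is the $\beta$-component of $\hat\theta_t$. By (2.1)–(2.3),
$$|\tilde\beta-\beta|\le C\big(|x-x^*(\theta)|+H_x(\theta,\hat\theta_t)\big).$$
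So $E|\tilde\beta-\beta|^2\le C\rho_T$, and the posterior mean at any later date does at least as well. This proves the bound. The posterior mean is a bounded martingale and the total posterior variance is a nonnegative supermartingale. They therefore converge almost surely, to $\beta$ and to zero. ∎

## 6. Sharpness of the Rates

Take $X=[-1,1]$, $g=\beta_0+\beta_1x$ with $|\beta_1|\le1/2$, and $u=y-x^2/2$. Then $x^*(\theta)=\beta_1$ and $\lambda=1$.

For errors uniform on $[-1/2,1/2]$ the calculation is short. Let $\beta_0=0$, and let $\beta_1=\pm s$ with equal probabilities. The action $x$ reveals $\beta_1$ with probability $2s|x|$ and otherwise leaves the belief unchanged. Before revelation, (3.1) reads
$$(1-\delta)V=-(1-\delta)x^2/2+2\delta s|x|(s^2/2-V).$$
Since $V\ge0$, this forces $|x|\le2\delta s^3/(1-\delta)$. If $s^4=(1-\delta)/(16t)$, revelation by date $t$ has probability at most $1/4$. Hence
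$$E|x_{t+1}-x^*|^2\ge\tfrac3{16}\sqrt{(1-\delta)/t}.$$
A myopic agent would stay at $x=0$ forever, so the condition $\delta>0$ in Theorem 5.1 is needed.

For general $\alpha$ we make the position of the edge uncertain.

**Theorem 6.1.** *For every $\alpha\ge1$ there is a family of error densities for which this linear model satisfies (A1)–(A4) and the following holds. For each $0<\delta<1$ there is $c>0$ such that, for every $t\ge2$, there is a prior under which every optimal policy has*
$$E|x_{t+1}-x^*(\theta)|^2\ \ge\ E|\beta_1-E_t\beta_1|^2\ \ge\ \begin{cases}c\,t^{-(2-\alpha)/(2\alpha)},&1\le\alpha<2,\\ c\,(\log t)^{-1/2},&\alpha=2,\\ c,&\alpha>2.\end{cases}$$

Step 4 of the proof uses the idea that beliefs cannot jump across an uninformative action, as in McLennan (1984) and Harrison, Keskin and Zeevi (2012).

**Proof.** *Step 1: the model.* Let $\gamma(z)=z^{\alpha-1}e^{-z}/\Gamma(\alpha)$ for $z>0$, and $\gamma(z)=0$ otherwise. For $0<\ell\le1$, split $\gamma$ into
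$$\gamma_0(z)=\gamma(z)\cos^2\big(\tfrac\pi2\min(z^+/\ell,1)\big),\qquad \gamma_1=\gamma-\gamma_0 .$$
Both parts have total variation at most $C$, and $p=\int\gamma_0\le C\ell^\alpha$. For $\xi=(\ell,\tau)$ with $0\le\tau\le\ell/4$, let $W$ have density $\gamma_1(z)+\gamma_0(z+\tau)$. This density equals $\gamma$ on $(\ell,\infty)$. Put $\varepsilon=E_\xi W-W$, and allow $|\beta_0|\le\alpha$. The mean $E_\xi W=\alpha-\tau p$ is Lipschitz in $\xi$.

Assumptions (A1) and (A2) are immediate. The distance from the edge is $W+\tau$, with density $\gamma_1(z-\tau)+\gamma_0(z)$. The upper bound in (A3) is clear. The lower bound comes from $\gamma_0$ when $z\le\ell/2$. When $\ell/2<z\le1$ it comes from $\gamma_1$, because then $z-\tau\ge\max(z/2,\ell/4)$.

For (A4), note that $\gamma$ is bounded and unimodal, so the supremum of its shifts by at most $C\eta$ has integral $1+O(\eta)$. If $\ell\ge2\sqrt\eta$, perturbations of size $C\eta$ change the trigonometric factors by $O(\sqrt\eta)$. If $\ell<2\sqrt\eta$, the perturbed densities are uniformly bounded, and they agree with such shifts of $\gamma$ outside a common interval of length $O(\sqrt\eta)$. In both cases there is an envelope of integral $1+O(\sqrt\eta)$.

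*Step 2: the prior.* Fix $\ell\le1/2$ and $s\le1/2$, to be chosen below. Let $\beta_1=\pm s$ with equal probabilities. Independently, let $\tau/\ell$ have density $8\sin^2(4\pi z)$ on $[0,1/4]$. Set $\beta_0=-E_\xi W$, so that
$$y=\beta_1x-W .$$
The term $\beta_0$ in the reward does not depend on the policy, and we omit it.

Call a belief *plain* if under it $\tau$ has its prior law and is independent of $\beta_1$. Such a belief is determined by the mean $m$ of $\beta_1$. At a plain belief the next $W$ has density $\bar f=\gamma_1+E\gamma_0(\cdot+\tau)$. We claim that
$$H(\bar f,\bar f(\cdot+z))^2\le CJ(\ell)z^2 . \tag{6.1}$$
Squared Hellinger distance is subadditive over mixtures, so we may treat the two parts of $\bar f$ separately. The function $\sqrt{\gamma_1}$ is absolutely continuous. The square of its derivative at $a$ is at most $C\gamma(a)/\ell^2$ for $a<\ell$, and at most $C\gamma(a)(1+a^{-2})$ for $a>\ell$. By (5.1) this has integral at most $CJ(\ell)$, which handles the first part. The second part is a mixture, of total mass $p$, of translates of the density of $-\tau$. It contributes at most $Cpz^2/\ell^2\le CJ(\ell)z^2$. This proves (6.1).

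Let $\omega=(1+m/s)/2$ and $f_\pm(y)=\bar f(\pm sx-y)$. After one observation at $x$, the posterior mean $m'$ satisfies
$$m'-m=\frac{2s\,\omega(1-\omega)(f_+-f_-)}{\omega f_++(1-\omega)f_-}.$$
By Cauchy–Schwarz, $\omega(1-\omega)(\sqrt{f_+}+\sqrt{f_-})^2\le\omega f_++(1-\omega)f_-$. With (6.1) and the bounded variation of $\bar f$, we obtain
$$E(m'-m)^2\le s^2H(f_+,f_-)^2\le CJ(\ell)s^4x^2,\qquad E|m'-m|\le Cs^2|x|. \tag{6.2}$$
Choose $s^2=c_1J(\ell)^{-1/2}$. By (5.1), the constant $c_1$ can be taken so small that $s\le1/2$ and $E(m'-m)^2\le(1-\delta)^2x^2/32$.

*Step 3: optimal actions at plain beliefs.* Consider an auxiliary problem in which $\tau$ is redrawn at every date, so that the $W_t$ are independent with density $\bar f$. Put
$$\Phi(m)=\Big(\frac12+\frac{1-\delta}{16}\Big)m^2.$$
Using $Em'=m$, the last variance bound, and $x^2\le2m^2+2(x-m)^2$, we get
$$(1-\delta)(mx-x^2/2)+\delta E\Phi(m')\le\Phi(m)-\frac{1-\delta}4(x-m)^2 . \tag{6.3}$$
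By iteration, the right side bounds the auxiliary payoff of every policy that starts with $x$.

In both problems, each $W_t$ comes from the $\gamma_0$ part with probability $p$, and only those draws involve $\tau$. Starting from a plain belief, the two problems can therefore be coupled to agree until the second such draw. The probability of two such draws in $n$ periods is at most $n^2p^2$. So the payoffs of any policy in the two problems differ by at most $C\sum_n\delta^nn^2p^2\le Cp^2$.

In the actual problem the constant action $m$ earns $m^2/2$. Comparison with (6.3) shows that every optimal action $x$ at a plain belief has $(x-m)^2\le m^2/4+Cp^2$. Hence
$$|x-m|\le|m|/2+C_2\ell^\alpha. \tag{6.4}$$

*Step 4: the belief moves slowly.* For an observation at $x$, let $B$ be the event $y\ge-\ell-s|x|$. Off $B$, the implied value of $W$ exceeds $\ell$ under both slopes. The likelihood then does not involve $\tau$, and a plain belief stays plain.

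Define $Y_n=|E_n\beta_1|$ if $B$ has not occurred by date $n$, and $Y_n=s$ otherwise. We claim that
$$E_nY_{n+1}\le Y_n+C_3s\ell^\alpha. \tag{6.5}$$
It suffices to consider a date before $B$ has occurred. By symmetry we may assume $m=E_n\beta_1\ge0$.

Suppose first that $m<4C_2\ell^\alpha$. Then $|x|\le C\ell^\alpha\le C\ell$ by (6.4). The event $B$ implies $W\le\ell+2s|x|$, so it has conditional probability at most $C\ell^\alpha$. Now (6.5) follows from the second bound in (6.2).

Suppose instead that $m\ge4C_2\ell^\alpha$. Then $0<x\le2m$ by (6.4). Off $B$, the likelihood ratio in favor of $\beta_1=s$ is
$$\frac{\gamma(sx-y)}{\gamma(-sx-y)}\ge e^{-2sx}\ge e^{-4sm}.$$
The odds before the observation are $(s+m)/(s-m)\ge e^{2m/s}$. Since $s\le1/2$, it follows that $m'\ge0$ off $B$. Consequently
$$E_nY_{n+1}=E_n[\beta_11_{B^c}]+sP(B\mid\mathcal F_n)=m+2sP(\beta_1=-s,\ B\mid\mathcal F_n).$$
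When $\beta_1=-s$, the event $B$ is $\{W\le\ell\}$, which has probability $\int_0^\ell\gamma\le C\ell^\alpha$. This proves (6.5).

We may take $C_3\ge2^\alpha$. Choose $\ell^\alpha=1/(4C_3t)$, so that $\ell\le1/2$. Since $Y_0=0$, (6.5) gives $EY_t\le s/4$. As $|E_t\beta_1|\le Y_t\le s$,
$$E|\beta_1-E_t\beta_1|^2\ge s^2-sEY_t\ge\tfrac34c_1J(\ell)^{-1/2}.$$
Evaluating $J(\ell)$ gives the three cases. The first inequality of the theorem holds because $x_{t+1}$ is $\mathcal F_t$-measurable. ∎

## 7. Conclusion

We have studied optimal discounted control of a smooth parametric regression with strongly concave rewards and interior optima. When the errors have an edge of order between one and two, the limit action is optimal for the true parameter, and it is approached at a rate that is uniform over priors. The worst-case rate is governed by the order of the edge. It is polynomial below order two and logarithmic at order two, and above order two there need be no uniform convergence. The discount factor and the dimensions of the problem affect only the constants. Below order two a logarithmic factor separates our upper and lower bounds, and we have not treated optima on the boundary of the action space.
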